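\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}[1]{\medskip\noindent\textit{#1}}

\title{Minimax Rates for Differentially Private Federated Learning\\ in the Geometry of Laplacian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian smoothing gives private federated convex learning with $N$ clients an excess risk of order $\sqrt{d_\sigma\log(1/\delta)}/(\eps N)$, where $d_\sigma$ is an effective dimension. We determine how far this bound can be improved. For minimizers in an arbitrary ellipsoid, we give one formula for the minimax risk under both pure and approximate privacy. It is exact up to absolute constants for sufficiently smooth losses, and up to a factor $\log\log N$ for all Lipschitz convex losses. The formula weighs the semi-axes in three different ways, with transitions at the indices $\log N$ and $\log(1/\delta)$, and the Laplacian spectrum is a critical case in which both transitions matter. The known bound is optimal when $d_\sigma\ge\log(1/\delta)$. Under strong smoothing with $\delta=N^{-1.1}$, its rate $\sqrt{\log N}/N$ improves to $\log\log N/N$, and $\sqrt{\log N}/N$ itself is attainable with $\delta=0$. Both rates are optimal. No purely private algorithm that sees only the average loss attains the second one: the best rate for such algorithms is $\log N/N$.
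\end{abstract}

\section{Introduction}
A federated server can protect its clients by adding Gaussian noise to their aggregated updates. The resulting error usually grows with the number $d$ of parameters. Liang, Wang, Gu, Osher and Yao \cite{liang} reduce it by multiplying the noisy aggregate by $\mathbf A_\sigma^{-1}$, where $\mathbf A_\sigma=\mathbf I+\sigma\mathbf L$ and $\mathbf L$ is the Laplacian of the $d$-cycle. For convex $L$-Lipschitz losses, the privacy term in the risk bound for their algorithm DP-Fed-LS is
\begin{equation}\label{eq:source}
\frac{LR\sqrt{d_\sigma\log(1/\delta)}}{\eps N},\qquad d_\sigma=\operatorname{tr}\mathbf A_\sigma^{-1},\quad R=\|w^0-w^*\|_{\mathbf A_\sigma}.
\end{equation}
They compare it with the optimal rate on a Euclidean ball. However, a bound on $R$ places the minimizer in an ellipsoid, and the ball does not tell us whether $d_\sigma$ is the right measure of its size.

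The semi-axes of this ellipsoid are $a_i\asymp R\min\{1,d_\sigma/i\}$. The decay $1/i$ is critical for privacy. Under pure differential privacy (DP), a ball of dimension $i$ and radius $a_i$ costs $i\,a_i$, so all octaves of frequencies above $d_\sigma$ are equally hard. The rate depends on how their costs combine. Results that lose a logarithm of the dimension cannot decide this.

We answer the question for every ellipsoid. Our contributions are as follows.
\begin{itemize}
\item Apart from a truncation of the shortest axes, the minimax risk has order
\[
\frac{L}{\eps N}\Bigg[\sum_{i\le\log N}a_i+\Big(\sum_i\min\{i,\log(1/\delta)\}\,a_i^2\Big)^{1/2}\Bigg].
\]
The lower bound holds for all private algorithms. The upper bound matches it up to a constant when the smoothness parameter is $O(L/a_1)$, and up to $O(\log\log N)$ without any smoothness (Theorem~\ref{thm:main}).
\item For Laplacian smoothing we evaluate this rate for all $\sigma$ up to order $d^2$ (Corollary~\ref{cor:ls}). Once $\log(1/\delta)$ exceeds $d_\sigma$, the dependence on $\delta$ becomes doubly logarithmic.
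\item We show how to obtain pure DP from mechanisms whose typical outputs are stable under deletion of the clients actually present (Theorem~\ref{thm:env}). This allows all octaves above the index $\log N$ to be released at once, each as accurately as if it had the whole privacy budget.
\item We also determine the optimal pure DP rate among algorithms that depend only on the average loss. It is larger by a factor $\sqrt{\log N}$ under strong smoothing (Theorem~\ref{thm:agg}).
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Excess risk on the Laplacian ellipsoid for $(L/R)$-smooth convex losses, in units of $LR/(\eps N)$, up to constants and the trivial bound $LR$. In the last two columns $\sigma\asymp d^2$ and $d\ge N$. The last two rows are matching upper and lower bounds.}
\begin{tabular}{lccc}
\hline
 & $d_\sigma\ge\log(1/\delta)$ & $d_\sigma\asymp1$, $\delta=N^{-1.1}$ & $d_\sigma\asymp1$, $\delta=0$\\
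\hline
DP-Fed-LS \cite{liang} & $\sqrt{d_\sigma\log(1/\delta)}$ & $\sqrt{\log N}$ & $-$\\
Lower bound from a ball \cite{bst,su} & $\sqrt{d_\sigma\log(1/\delta)}$ & $1$ & $1$\\
\hline
Average loss only (Theorem~\ref{thm:agg}) & $-$ & $-$ & $\log N$\\
All algorithms (Corollary~\ref{cor:ls}) & $\sqrt{d_\sigma\log(1/\delta)}$ & $\log\log N$ & $\sqrt{\log N}$\\
\hline
\end{tabular}
\label{tbl:rates}
\end{table}

\section{Background and Related Works}

\hd{Private Convex Optimization.} Bassily et al.\ \cite{bst} treat the Euclidean ball. Steinke and Ullman \cite{su} obtain the factor $\sqrt{\log(1/\delta)}$ in the isotropic lower bound by combining fingerprinting with repeated records. Talwar et al.\ \cite{ttz} give upper bounds in terms of Gaussian width, and Wang et al.\ \cite{wang} analyze Laplacian smoothing in the centralized setting. For anisotropic gradients, the lower bound of Asi et al.\ on the Euclidean ball \cite{asi} is tight up to logarithmic factors, and that of Mangold et al.\ \cite{mangold} loses a ratio of coordinatewise Lipschitz constants.

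\hd{Geometry of Private Estimation.} The optimal error for linear queries is known up to polylogarithmic factors \cite{ht,bdkt,ntz}; see also \cite{kn}. For datasets of unbounded size, pure DP mechanisms may be assumed to add data-independent noise \cite{bdkt}. Theorem~\ref{thm:agg} shows that the analogous restriction is costly for a given finite $N$. To our knowledge, neither a constant-factor characterization for all ellipsoids nor the transition at the index $\log N$ has appeared before.

\hd{Tools That We Use.} Our mechanisms build on the exponential mechanism \cite{mt,bst}, its regularized version \cite{gll}, and objective perturbation \cite{cms,kst}, with Laplace noise of unequal scales as in \cite{mk}. Enforcing privacy through a distance-penalized envelope of densities goes back to Borgs et al.\ \cite{bcsz}, and a related envelope is used for query release in \cite{fitz}. Stability under deletions underlies the Lipschitz extensions of \cite{rs,cd}. Our addition is to bound the mass of the envelope by a ladder of Gibbs measures, which loses only a constant. For the second term of the lower bound, we apply the method of \cite{su,bsu} to each octave. The first term needs a different argument.

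\section{Private Federated Learning on an Ellipsoid}\label{sec:setting}
A dataset is a tuple $D=(f_1,\dots,f_N)$ of convex functions on $\R^d$ that are $L$-Lipschitz and $\beta$-smooth in the Euclidean norm $\|\cdot\|$. The value $\beta=\infty$ means that smoothness is not required. We write $F=\sum_jf_j$ and $f=F/N$. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants, and $u\wedge v=\min\{u,v\}$.

\begin{definition}[Client-level DP]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pp[\mathcal A(D)\in O]\le e^\eps\,\Pp[\mathcal A(D')\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that differ in one client. For $\delta=0$ we call it $\eps$-DP.
\end{definition}

\begin{definition}[Minimax risk]
Let $a_1\ge\dots\ge a_d>0$ and $E=\{w:\sum_iw_i^2/a_i^2\le1\}$. We set
\[
\cM=\inf_{\mathcal A}\sup_D\ \E f(\mathcal A(D))-\min_{\R^d}f .
\]
Here $\mathcal A$ ranges over $(\eps,\delta)$-DP algorithms with values in $\R^d$, and $D$ over datasets for which $f$ has a global minimizer in $E$.
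\end{definition}

As in \cite{liang}, the problem is unconstrained and the server is trusted. Communication and computation are unrestricted, so our lower bounds cover any use of local steps, clipping or subsampling. The following range of parameters is in force throughout. It includes the choice $\delta=N^{-1.1}$ made in \cite{liang}.

\begin{assumption}\label{ass}
$N$ exceeds an absolute constant, $N^{-1/2}\le\eps\le1$, and $0\le\delta\le N^{-1.1}$.
\end{assumption}

Put $h=\lceil\log N\rceil$ and $\ell=\log(1/\delta)\in[h,\infty]$. With $a_{d+1}=0$ and $B_{d+1}=0$, define
\[
S_k=\sum_{i\le k}a_i,\qquad Q_k=\Big(\sum_{i\le k}(i\wedge\ell)a_i^2\Big)^{1/2},\qquad W_k=S_{k\wedge h}+Q_k,\qquad B_k=La_k\wedge\beta a_k^2 .
\]
We also write $\|v\|_a^2=\sum_ia_i^2v_i^2$.

\subsection{The ellipsoid of Laplacian smoothing}
Take $w^0=0$ and use an eigenbasis of $\mathbf A_\sigma$. The set $\{\|w\|_{\mathbf A_\sigma}\le R\}$ has semi-axes $a_i=R\sqrt{\Lambda_i}$, where $\Lambda_i^{-1}=1+4\sigma\sin^2(\pi\lfloor i/2\rfloor/d)$. Suppose that $m_0=d/\sqrt{1+4\sigma}\ge1$. From $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$ we get $\max\{1,\frac49i^2/m_0^2\}\le\Lambda_i^{-1}\le1+3i^2/m_0^2$. Therefore
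\begin{equation}\label{eq:spec}
a_1=R,\qquad a_i\asymp R\min\{1,m_0/i\},\qquad d_\sigma\asymp m_0 .
\end{equation}

\subsection{A three-band algorithm}
Fix $k\le d$, and set all coordinates beyond $k$ to zero. Let $p=k\wedge h$ and $m=k\wedge\lfloor\ell\rfloor$. We write $w=(x,y,z)$, where the three bands consist of the coordinates in $(0,p]$, $(p,m]$ and $(m,k]$. Let $E_1,E_2,E_3$ be the ellipsoids with the corresponding semi-axes. Algorithm~\ref{alg} releases the bands in order and skips empty ones.

\begin{algorithm}[htbp]
\caption{Three-band private minimization}\label{alg}
\begin{algorithmic}
\STATE Release $\hat x$ by Lemma~\ref{lem:low}, with budget $(\eps/3,0)$.
\STATE Given $\hat x$, release $\hat y$ by Lemma~\ref{lem:mid}, with budget $(\eps/3,0)$.
\STATE Given $\hat x$ and $\hat y$, release $\hat z$ by Lemma~\ref{lem:high}, with budget $(\eps/3,\delta)$.
\STATE Output $(\hat x,\hat y,\hat z,0)$.
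\end{algorithmic}
\end{algorithm}

\section{Differential Privacy Bounds}
The statements of this section hold for every $\eps\in(0,1]$.

\subsection{Guarantees for the three bands}

\begin{lemma}[Low band]\label{lem:low}
For any $1\le p\le k$, let $\omega_p=\min\{1+\beta a_1/L,\ \log(e\,p\,a_1/S_p)\}$. There is an $\eps$-DP vector $\hat x$, whose law depends on $D$ only through $F$, such that
\[
\E\min_{E_2\times E_3}F(\hat x,\cdot)\le\min_{E_1\times E_2\times E_3}F+C\omega_pLS_p/\eps .
\]
\end{lemma}

The middle band needs a new mechanism. Gaussian noise of variance $i/\eps^2$ in coordinate $i$ would give the desired accuracy. It is not $O(\eps)$-DP even at typical outputs, because a new client could align with the noise in every octave. In dimensions above $\log N$, however, none of the $N$ clients already present is likely to do so. The next theorem shows that this is enough.

Let $D_{-J}$ denote $D$ with the losses indexed by $J$ replaced by zero.

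\begin{theorem}[Pure DP from stability under deletion]\label{thm:env}
For each dataset $D$ and each \emph{rung} $s\in\{h,2h,4h,\dots\}$, let $q_D^s$ be a positive continuous probability density on a fixed Euclidean space. Let $X_{D,1}^s,\dots,X_{D,N}^s$ and $V_D\ge0$ be continuous functions on that space. Suppose that for all $D$, $s$, $J\subseteq[N]$, $j\in[N]$ and $\alpha\in\R$,
\begin{enumerate}
\item[(i)] $q_D^h\le e^{3s}q_D^s$;
\item[(ii)] $\big|\log(q^s_{D_{-J}}/q_D^s)-\sum_{j\in J}X_{D,j}^s\big|\le\eps^2|J|^2/s$;
\item[(iii)] $\int e^{\alpha X_{D,j}^s}q_D^s\le e^{\alpha^2\eps^2/s}$;
\item[(iv)] $\big(\int V_D^2\,q_D^s\big)^{1/2}\le(s/h)^2\,\mathcal E$.
\end{enumerate}
Then there is a $40\eps$-DP algorithm $\mathcal A$ with $\E V_D(\mathcal A(D))\le C\mathcal E$ for every $D$.
\end{theorem}

\begin{lemma}[Middle band]\label{lem:mid}
Let $p=h<m$. For every fixed $x$ there is an $\eps$-DP vector $\hat y$ with
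\[
\E\min_{E_3}F(x,\hat y,\cdot)\le\min_{E_2\times E_3}F(x,\cdot)+CLQ_m/\eps .
\]
\end{lemma}

\begin{lemma}[High band]\label{lem:high}
Let $m<k$. For every fixed $(x,y)$ there is an $(\eps,\delta)$-DP vector $\hat z$ with
\[
\E F(x,y,\hat z)\le\min_{E_3}F(x,y,\cdot)+CLQ_k/\eps .
\]
\end{lemma}

Lemma~\ref{lem:high} is the standard guarantee for preconditioned noisy gradient descent, and it is the counterpart of \eqref{eq:source}.

\subsection{The cost of stability under all shifts}
The next lemma shows that the semi-axes add up in $\ell_1$ if an estimator is stable under shifts in every direction.

\begin{lemma}\label{lem:shift}
Let $r\le d$ and $S_r\ge4000a_1$. There is a distribution $\Pi$ on $\Theta=\{\theta\in\R^r:\|\theta\|_a\le S_r\}$ with the following property. Let $(P_\theta)_{\theta\in\Theta}$ be laws on $\R^r$ such that
\[
P_\theta(O)\le eP_{\theta'}(O)+\eta\quad\text{for all $O$ whenever }\|\theta-\theta'\|\le1,
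\]
where $3^r\eta\le1/20$. If $\theta\sim\Pi$ and $\hat\theta\sim P_\theta$, then $\|\hat\theta-\theta\|_a\ge S_r/6000$ with probability at least $3/4$.
\end{lemma}

\begin{remark}
A private estimator of a sum need not satisfy this hypothesis, since it may inspect the individual summands. We enforce the hypothesis by hiding the shift in one of many Gaussian summands. This works in dimension $r\lesssim\log N$, which is where the guarantee of Lemma~\ref{lem:mid} begins.
\end{remark}

These results are proved in Appendices~\ref{app:env}--\ref{app:shift}.

\section{Minimax Rates with Differential Privacy Guarantee}

\begin{theorem}[Minimax risk on an ellipsoid]\label{thm:main}
Under Assumption~\ref{ass}, let
\[
\Psi=\min_{0\le k\le d}\Big\{\frac{LW_k}{\eps N}+B_{k+1}\Big\},\qquad\omega=\omega_{d\wedge h}.
\]
Then for all semi-axes and all $\beta\in(0,\infty]$,
\[
c\,\Psi\ \le\ \cM\ \le\ C\min_{0\le k\le d}\Big\{\frac{L(\omega S_{k\wedge h}+Q_k)}{\eps N}+B_{k+1}\Big\}\ \le\ C\omega\Psi .
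\]
In particular, $\cM\asymp\Psi$ if $\beta\lesssim L/a_1$, and $\cM\lesssim\Psi\log\log N$ in every case.
\end{theorem}

\begin{corollary}[Laplacian smoothing]\label{cor:ls}
Let $E=\{\|w\|_{\mathbf A_\sigma}\le R\}$, $1+4\sigma\le d^2$ and $\beta\ge L/R$. Write $\log_+=\max\{\log,0\}$. Then $\Psi\asymp LR\min\{1,\Gamma/(\eps N)\}$, where $\Gamma$ is as follows.
\begin{itemize}
\item \textbf{If $\log(1/\delta)\le d_\sigma$:} $\ \Gamma=\sqrt{d_\sigma\log(1/\delta)}$.
\item \textbf{If $\log(1/\delta)>d_\sigma$:}
\[
\Gamma=d_\sigma\Bigg(1+\log_+\frac{d\wedge\log N}{d_\sigma}+\sqrt{\log_+\frac{d\wedge\eps N\wedge\log(1/\delta)}{d_\sigma}}\Bigg).
\]
\end{itemize}
Moreover, $\cM\asymp\Psi$ if $\beta\lesssim L/R$ or $d_\sigma\gtrsim\log N$.
\end{corollary}

In the first case, \eqref{eq:source} is optimal for every $\beta\ge L/R$, provided it is below the trivial bound $LR$. This case contains the values of $d$, $\sigma$ and $\delta$ in the experiments of \cite{liang}. The second case gives the last two columns of Table~\ref{tbl:rates}. The pure DP entry $\sqrt{\log N}$ holds without smoothness too, because there $\omega S_h\lesssim R(\log\log N)^2$.

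\begin{remark}
The hard instances satisfy the assumptions of the general-convex case of \cite[Theorem~3]{liang}, with exact local gradients and dissimilarity parameters $(G,B)=(L,1)$. Their clients are heterogeneous. We claim no lower bound for $G=0$.
\end{remark}

Let $\cM^{\rm avg}$ be the minimax risk over algorithms whose output law depends on $D$ only through $f$. This class contains the exponential mechanism applied to $f$, output and objective perturbation, and every method that uses only full-batch gradients.

\begin{theorem}[Algorithms that see only the average loss]\label{thm:agg}
Let $\delta=0$, and let $\Psi^{\rm avg}$ be $\Psi$ with $S_k$ in place of $W_k$. Then $c\Psi^{\rm avg}\le\cM^{\rm avg}\le C\omega_d\Psi^{\rm avg}$. In the setting of Corollary~\ref{cor:ls}, with $\beta=L/R$ and $d_\sigma\le\eps N$,
\[
\cM^{\rm avg}\asymp\frac{LRd_\sigma}{\eps N}\log\frac{e\,(d\wedge\eps N)}{d_\sigma}.
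\]
\end{theorem}

The proofs are in Appendices~\ref{app:main} and~\ref{app:cor}.

\section{Conclusion}
The bound \eqref{eq:source} is optimal as long as $d_\sigma\ge\log(1/\delta)$. Under stronger smoothing or stricter privacy, the optimal rate is smaller and involves the whole spectrum. Our results concern the general-convex case and are information-theoretic. We do not know how to run the middle-band mechanism efficiently. We also leave open whether the factor $\omega\lesssim\log\log N$ can be removed for nonsmooth losses.

\appendix

\section{Proof of Theorem~\ref{thm:env}}\label{app:env}
\begin{proof}
We use only the rungs up to the first one that is at least $\eps N$. Let $M_D^s=\max_j|X_{D,j}^s|$. Call $w$ \emph{typical} for $D$ if $M_D^s(w)<5\eps$ on all these rungs. By (iii) and $N\le e^s$, the event $\{M_D^s\ge5\eps\}$ has $q_D^s$-probability at most $2Ne^{-25s/4}\le2e^{-5s}$. By (i), its $q_D^h$-probability is at most $2e^{-2s}$. Summing over $s$, the typical set has $q_D^h$-probability at least $1/2$.

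Let $\operatorname{dist}$ denote Hamming distance, and define
\[
\tilde q_D(w)=\sup_{D'}\ e^{-20\eps\operatorname{dist}(D,D')}\,q_{D'}^h(w)\,\mathbf 1\{w\text{ is typical for }D'\}.
\]
This function is lower semicontinuous, hence measurable. Taking $D'=D$ shows that $\int\tilde q_D\ge1/2$. Changing one client of $D$ changes $\tilde q_D$ by a factor of at most $e^{20\eps}$.

To bound $\tilde q_D$ from above, let $w$ be typical for $D'$, and let $D'$ differ from $D$ on a set $J$ of size $t$. Let $s$ be the least rung with $s\ge\eps t$. We have $D_{-J}=D'_{-J}$ and $\eps^2t^2/s\le\eps t$. Two applications of (ii) give, at $w$,
\[
q_{D'}^s\le e^{6\eps t}q^s_{D_{-J}}\le e^{7\eps t+tM_D^s}q_D^s\le e^{12\eps t}\,Y^sq_D^s,\qquad Y^s=\exp\Big(\frac s\eps(M_D^s-5\eps)_+\Big).
\]
If $s=h$, the term of $D'$ in the supremum is therefore at most $Y^hq_D^h$. If $s>h$, then $\eps t>s/2$, and by (i) the term is at most $e^{3s-8\eps t}Y^sq_D^s\le e^{-s}Y^sq_D^s$. Thus
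\[
\tilde q_D\le Y^hq_D^h+\sum_{s>h}e^{-s}Y^sq_D^s .
\]
By (iii) with $\alpha=\pm2s/\eps$, we have $\int(Y^s)^2q_D^s\le1+2Ne^{4s-10s}\le2$. Hence $\tilde q_D$ is integrable. Cauchy--Schwarz and (iv) give
\[
\int V_D\,\tilde q_D\le\sqrt2\,\mathcal E\Big(1+\sum_{s>h}s^2e^{-s}\Big)\le C\mathcal E .
\]
Sampling from $\tilde q_D/\int\tilde q_D$ is $40\eps$-DP and has the claimed error.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:low}, \ref{lem:mid} and \ref{lem:high}}
We begin with two facts about Gibbs measures. The first is standard.

\begin{lemma}\label{lem:gibbs}
Let $V$ be convex on a convex subset of $\R^u$ with nonempty interior. Assume that $\min V=0$ and that the sublevel sets are bounded. Let $q_\gamma\propto e^{-\gamma V}$. Then $q_\gamma\le(\gamma/\gamma')^uq_{\gamma'}$ for $0<\gamma'\le\gamma$, and $(\int V^2q_\gamma)^{1/2}\le Cu/\gamma$.
\end{lemma}
\begin{proof}
Place a minimizer at the origin and let $Z_\gamma=\int e^{-\gamma V}$. For $t\in(0,1]$ we have $V(tv)\le tV(v)$, so $Z_\gamma\ge t^uZ_{t\gamma}$. This gives the first claim. It also gives $\int e^{\gamma V/2}q_\gamma\le2^u$, so $\gamma V$ exceeds $2u\log2+2t$ with probability at most $e^{-t}$ for all $t\ge0$.
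\end{proof}

\begin{lemma}\label{lem:delete}
Let $G$ be continuous and $\mu$-strongly convex on $\R^u\times\mathcal Z$, where $\mathcal Z$ is closed and convex. Let $\zeta(v)$ minimize $G(v,\cdot)$, let $\bar G(v)=G(v,\zeta(v))$, and let $q\propto e^{-\gamma\bar G}$. For $L$-Lipschitz functions $f_j$, define $q_{-J}$ in the same way from $G-\sum_{j\in J}f_j$. Put
\[
X_j(v)=\gamma\big(f_j(v,\zeta(v))-\E_{v'\sim q}f_j(v',\zeta(v'))\big),\qquad\rho=\gamma L^2/\mu .
\]
Then $\E_qe^{\alpha X_j}\le e^{\alpha^2\rho}$ for all $\alpha$, and $\big|\log(q_{-J}/q)-\sum_{j\in J}X_j\big|\le\frac32\rho|J|^2$.
\end{lemma}
\begin{proof}
We use Maurey's argument \cite{maurey}. Let $t=|J|$ and $X=\sum_{j\in J}X_j$. Given $v,v'$, let $\Delta$ be the distance between $(v,\zeta(v))$ and $(v',\zeta(v'))$. Then $|X(v)-X(v')|\le\gamma tL\Delta$, and strong convexity gives
\[
\bar G\big(\tfrac{v+v'}2\big)\le\tfrac12\bar G(v)+\tfrac12\bar G(v')-\tfrac\mu8\Delta^2 .
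\]
Consequently,
\[
\big(e^{\alpha X(v)}q(v)\,e^{-\alpha X(v')}q(v')\big)^{1/2}\le e^{|\alpha|\gamma tL\Delta/2-\gamma\mu\Delta^2/8}\,q\big(\tfrac{v+v'}2\big)\le e^{\alpha^2t^2\rho/2}\,q\big(\tfrac{v+v'}2\big).
\]
The Pr\'ekopa--Leindler inequality yields $\E_qe^{\alpha X}\,\E_qe^{-\alpha X}\le e^{\alpha^2t^2\rho}$. By Jensen's inequality both factors are at least one. So $1\le\E_qe^{\alpha X}\le e^{\alpha^2t^2\rho}$, which includes the first claim.

Let $g=\sum_{j\in J}f_j$. Since $G(v,\zeta)\ge\bar G(v)+\frac\mu2\|\zeta-\zeta(v)\|^2$,
\[
\min_\zeta(G-g)(v,\zeta)=\bar G(v)-g(v,\zeta(v))-\psi(v)/\gamma\quad\text{with }0\le\psi\le t^2\rho/2 .
\]
Hence $\log(q_{-J}/q)=X+\psi-\log\E_qe^{X+\psi}$, and the last logarithm lies in $[0,\frac32t^2\rho]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mid}]
Let $\lambda=LQ_m/\eps$. On $\R^{m-h}\times E_3$ define
\[
G(y,z)=F(x,y,z)+\frac\lambda2\sum_{h<i\le k}\frac{w_i^2}{a_i^2},\qquad V_D(y)=\min_zG(y,z)-\min G .
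\]
Split $y$ into blocks with index sets $(u,2u\wedge m]$, for $u\in\{h,2h,\dots\}$ with $u<m$. On rung $s$, put
\[
\rho_u^s=\frac{\eps^2}5\min\Big\{\frac1u,\frac u{s^2}\Big\},\qquad\gamma_u^s=\frac{\lambda\rho_u^s}{L^2a_{u+1}^2}.
\]
We define $q_D^s$ by sampling the blocks in order. Given the earlier blocks, let $\bar G_u$ be the minimum of $G$ over all later coordinates, as a function of block $u$. Sample that block with density proportional to $e^{-\gamma_u^s\bar G_u}$. We now check the hypotheses of Theorem~\ref{thm:env}. The required continuity follows from uniqueness of the partial minimizers and dominated convergence.

Block $u$ has dimension at most $u$, and $\gamma_u^h/\gamma_u^s=\max\{1,s^2/u^2\}$. By Lemma~\ref{lem:gibbs},
\[
\log\frac{q_D^h}{q_D^s}\le\sum_{u<s}2u\log\frac su\le2s\sum_{i\ge1}i2^{-i}\log2\le3s,
\]
which is (i).

With the earlier blocks fixed, $G$ is $(\lambda/a_{u+1}^2)$-strongly convex. So Lemma~\ref{lem:delete} applies to block $u$ with $\rho=\rho_u^s$. Let $X^s_{D,j}$ be the sum of the resulting functions $X_j$ over the blocks. We have $\sum_u\rho_u^s\le3\eps^2/(5s)$. Adding the bounds on the log-ratios gives (ii), and conditioning on one block after another gives (iii).

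Finally, $V_D=\sum_u(\bar G_u-\min\bar G_u)$ by telescoping. By Lemma~\ref{lem:gibbs} and Minkowski's inequality,
\[
\Big(\int V_D^2q_D^s\Big)^{1/2}\lesssim\sum_u\frac u{\gamma_u^s}\lesssim\frac{s^2}{h^2}\cdot\frac{L^2}{\lambda\eps^2}\sum_uu^2a_{u+1}^2\lesssim\frac{s^2}{h^2}\lambda .
\]
The last step uses $u^2a_{u+1}^2\le4\sum_{u/2<i\le u}ia_i^2$ and $m\le\ell$. This is (iv) with $\mathcal E=C\lambda$.

Theorem~\ref{thm:env} gives a $40\eps$-DP vector $\hat y$ with $\E V_D(\hat y)\lesssim\lambda$. The regularizer is nonnegative, and it is at most $\lambda$ on $E_2\times E_3$. Therefore
\[
\min_{E_3}F(x,\hat y,\cdot)\le V_D(\hat y)+\min_{E_2\times E_3}F(x,\cdot)+\lambda .
\]
Replacing $\eps$ by $\eps/40$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Write $S=S_p$ and $U(x)=\min_{E_2\times E_3}F(x,\cdot)$, which is convex. Points of $E_2\times E_3$ have norm at most $2a_p\le2S/p$. We give one mechanism for each term in $\omega_p$.

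\hd{Smooth losses.} Let $\lambda=LS/\eps$ and $\gamma=p/\lambda$. Draw $b\in\R^p$ and then $\hat x$ from
\[
\nu(b)\propto\exp\Big(-\frac\eps L\sum_i\sqrt{\frac{a_i}S}\,|b_i|\Big),\qquad
g(x\mid b)\propto\exp\Big(-\gamma\Big[U(x)+\frac\lambda2\sum_i\frac{x_i^2}{a_i^2}+\langle b,x\rangle\Big]\Big).
\]
Only $\hat x$ is released. Note that $\|\nabla\log\nu\|=\eps/L$ almost everywhere, $\E b=0$, and $\E\|b\|_a^2=2\lambda^2$. The last two terms in the bracket sum to at least $-\|b\|_a^2/(2\lambda)$. Applying Lemma~\ref{lem:gibbs} given $b$, we get
\[
\E U(\hat x)\le\min_{E_1}U+\frac\lambda2+\frac{\E\|b\|_a^2}{2\lambda}+\frac{Cp}\gamma\le\min_{E_1}U+C\lambda .
\]

For privacy, let $U_0$ be $U$ after deletion of client $j$, and let $\phi=f_j(\cdot,0)$. Then $\gamma|U-U_0-\phi|\le2\eps$. So replacing $U$ by $U_0+\phi$ changes the output density by a factor of at most $e^{4\eps}$.

Let $\varrho_t$ be the output density when $U_0+t\phi$ is used, for $t\in[0,1]$. Fix $x$ and $t$. Let $b$ have the posterior density $\pi(b)\propto\nu(b)g(x\mid b)$, and let $x'\sim g(\cdot\mid b)$. Differentiating gives
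\begin{equation}\label{eq:deriv}
\partial_t\log\varrho_t(x)=\gamma\,\E[\phi(x')-\phi(x)].
\end{equation}
Let $\bar x(b)$ and $\mathbf C(b)$ be the mean and covariance of $g(\cdot\mid b)$. By the Brascamp--Lieb inequality, $\mathbf C(b)\preceq\operatorname{diag}(a_i^2)/(\gamma\lambda)$. Hence $\operatorname{tr}\mathbf C(b)\le\vartheta:=\eps a_1/(L\gamma)$. Moreover,
\[
\nabla\log\pi=\nabla\log\nu+\gamma(\bar x-x),\qquad\nabla\bar x=-\gamma\mathbf C .
\]
The function $b\mapsto g(x\mid b)$ is bounded. To see this, bound its normalizer from below on the half of the unit ball around $x$ where $\langle b,\cdot-x\rangle\le0$. So $\pi$ has exponential tails. Since $\bar x$ is Lipschitz, we may integrate by parts:
\[
\E\nabla\log\pi=0,\qquad\E\langle\nabla\log\pi,\bar x-x\rangle=\gamma\,\E\operatorname{tr}\mathbf C .
\]
The first identity gives $\gamma\|\E x'-x\|\le\eps/L$. The second shows that $v=\E\|\bar x-x\|^2$ satisfies $v\le\vartheta+\frac{\eps}{L\gamma}\sqrt v$. Since $\eps/(L\gamma)=S/p\le a_1$, we have $(\eps/(L\gamma))^2\le\vartheta$. Thus $v\le3\vartheta$ and $\E\|x'-x\|^2\le4\vartheta$.

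Expanding $\phi$ around $x$ in \eqref{eq:deriv} now gives $|\partial_t\log\varrho_t(x)|\le\eps+2\eps\beta a_1/L$. Two adjacent datasets agree after one deletion, so the mechanism is $(10+4\beta a_1/L)\eps$-DP. Rescaling $\eps$ gives the first bound.

\hd{General losses.} Cut $\{1,\dots,p\}$ into blocks at $u_0,2u_0,4u_0,\dots$, where $u_0=\lceil S/a_1\rceil$. There are $\kappa\lesssim\log(epa_1/S)$ blocks. Let block $i$ have dimension $n_i$ and largest semi-axis $r_i$. Then $\sum_in_ir_i\le4S$, because $u_0a_1\le2S$ and $ua_{u+1}\le2\sum_{u/2<i\le u}a_i$.

Sample the blocks in order, each on the set of values that can be completed to a point of $E_1\times E_2\times E_3$. For block $i$ use a density proportional to $e^{-\gamma_i\bar F_i}$, where $\bar F_i$ is the minimum of $F$ over the completions and $\gamma_i=\eps/(12\kappa Lr_i)$. The coordinates not yet fixed have norm at most $3r_i$. So replacing a client changes $\bar F_i$ by a constant plus a function bounded by $6Lr_i$, and the step is $(\eps/\kappa)$-DP. By Lemma~\ref{lem:gibbs} and telescoping, the total error is at most $C\sum_in_i/\gamma_i\lesssim\kappa LS/\eps$.
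\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
Run $T=N^2$ steps of projected stochastic subgradient descent in the variables $z_i/a_i$, in which $E_3$ is the unit ball. Before rescaling, add noise $\mathcal N(0,32TL^2\ell\eps^{-2}\mathbf I)$ to each sum of client subgradients. These sums have sensitivity $2L$. So the method is $\eps^2/(16\ell)$-zCDP, and hence $(\eps,\delta)$-DP \cite{bs}. The rescaled noisy subgradients have second moment at most
\[
v=N^2L^2a_{m+1}^2+32TL^2\ell\eps^{-2}\sum_{m<i\le k}a_i^2 .
\]
Starting from zero with step size $(vT)^{-1/2}$, the average iterate has expected error at most $\sqrt{v/T}\lesssim LQ_k/\eps$.
\end{proof}

\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}
\begin{proof}
Write $S=S_r$ and $M_i=S/(20a_i)\ge200$. Let $u$ be uniform on $\Omega=\prod_i[0,M_i]$, and let $\Pi$ be the law of the vector with entries $\theta_i=\sqrt{a_i/S}\,\lfloor u_i\rfloor$. Then $\|\theta\|_a\le S/20$. Call two points of this grid neighbors if their integer coordinates all differ by at most one. Neighbors are at Euclidean distance at most one, and each point has at most $3^r$ of them.

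Let $\varrho(\hat\theta\mid u)$ be the density of $P_\theta$ with respect to a common dominating measure. For neighbors $\theta,\theta'$, let $O$ be the set where the density of $P_\theta$ exceeds $2e$ times that of $P_{\theta'}$. Then $P_\theta(O)\le\frac12P_\theta(O)+\eta$. Let $\mathcal G$ be the event that $\hat\theta$ avoids these sets for all neighbors of $\theta$. We have $\Pp(\mathcal G^c)\le2\cdot3^r\eta\le0.1$.

Given $\hat\theta$, put $\hat u_i=\hat\theta_i\sqrt{S/a_i}$ and $I_i=\{t\in[0,M_i]:|t-\hat u_i|\le M_i/100\}$. Let $T_i$ be the increasing bijection of $[0,M_i]$ with derivative
\[
T_i'=1+\frac1{M_i}\Big(\mathbf 1_{I_i}-\frac{|I_i|}{M_i}\Big).
\]
It moves each point by at most $1/50$. Let $T$ be the product map and $\mathcal J$ its Jacobian. On $\mathcal G$ we have $\varrho(\hat\theta\mid u)\le2e\,\varrho(\hat\theta\mid Tu)$. Changing variables in $u$ for each fixed $\hat\theta$ therefore gives
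\[
\E[\mathcal J(u)\mathbf 1_{\mathcal G}]\le2e .
\]
Now $\log T_i'\ge0.9/M_i$ on $I_i$, and $\log T_i'\ge-0.03/M_i$ elsewhere. If $\sum_{i:u_i\in I_i}a_i\ge S/2$, then $\log\mathcal J\ge20(0.45-0.015)>8$. So this happens with probability at most $0.1+2e^{-7}<1/4$.

Otherwise, the indices with $u_i\notin I_i$ carry at least half of $S$. Each of them has $|\hat u_i-\lfloor u_i\rfloor|\ge M_i/200$. Hence
\[
\|\hat\theta-\theta\|_a^2\ge\sum_{i:u_i\notin I_i}\frac{a_i^3}S\cdot\frac{M_i^2}{200^2}\ge\frac{S^2}{2\cdot4000^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper bound}
Let $w^*\in E$ be a global minimizer. Setting its coordinates beyond $k$ to zero moves it by at most $a_{k+1}$. This raises $f$ by at most $B_{k+1}$, by Lipschitz continuity or by smoothness and $\nabla f(w^*)=0$. The truncated point lies in $E_1\times E_2\times E_3$. Algorithm~\ref{alg} is $(\eps,\delta)$-DP by composition. Add the errors in Lemmas~\ref{lem:low}--\ref{lem:high} and divide by $N$. This gives the upper bound, because $p/S_p$ is nondecreasing and so $\omega_{k\wedge h}\le\omega\le\log(eh)$.

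\subsection{Reduction to estimating a sum}
Let $k\ge1$ be the least index with $LW_k/(\eps N)\ge B_{k+1}$. Then $LW_{k-1}/(\eps N)<B_k\le La_k$. Use the indices $k$ and $k-1$ in the definition of $\Psi$, and note that $\sum_{i<k}(i\wedge\ell)\ge\frac{k-1}2(k\wedge\ell)$. This gives
\begin{equation}\label{eq:k}
\Psi\le2\min\Big\{\frac{LW_k}{\eps N},B_k\Big\},\qquad k(k\wedge\ell)\le4(\eps N)^2,\qquad S_{k\wedge h}\le(\eps N+1)a_k .
\end{equation}

Call $H>0$ \emph{hard} if there are random vectors $z_1,\dots,z_N$ in the unit ball of $\R^k$ whose sum $\Sigma$ has two properties:
\begin{itemize}
\item $\|\Sigma\|_a\le CH$ almost surely;
\item every $(\eps,\delta)$-DP estimator has $\E\|\hat\Sigma-\Sigma\|_a^2\ge cH^2$.
\end{itemize}

\begin{lemma}\label{lem:red}
If $H$ is hard, then $\cM\gtrsim\min\{LH/N,B_k\}$.
\end{lemma}
\begin{proof}
After multiplying $H$ by a constant, we may assume $\|\Sigma\|_a\le H$. Let $\lambda=\frac12\min\{LH/N,B_k\}$, and define
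\[
\chi(w)=\max_{v\in\R^k,\ \|v\|_a\le\lambda}\Big\{\langle v,w\rangle-\frac{\|v\|_a^2}{2\lambda}\Big\},\qquad f_j(w)=\chi(w)-\frac{\lambda N}H\langle z_j,w\rangle .
\]
The function $\chi$ is convex, $(\lambda/a_k)$-Lipschitz and $(\lambda/a_k^2)$-smooth. Its gradient is the maximizing $v$. So each $f_j$ is $L$-Lipschitz and $\beta$-smooth.

Let $\theta=\lambda\Sigma/H$, so that $\|\theta\|_a\le\lambda$. The point $w_i^*=a_i^2\theta_i/\lambda$ lies in $E$ and minimizes $f$, with value $-\|\theta\|_a^2/(2\lambda)$. Strong concavity of the expression in braces gives
\[
f(w)-f(w^*)\ge\frac{\|\nabla\chi(w)-\theta\|_a^2}{2\lambda}.
\]
If $\hat w$ is private, then so is $\hat\Sigma=H\nabla\chi(\hat w)/\lambda$. Hence the expected excess risk is at least $c\lambda$.
\end{proof}

By \eqref{eq:k}, it suffices to show that $Q_k/\eps$ and $S_{k\wedge h}/\eps$ are hard. We use group privacy in the following form: if two inputs differ in $b$ clients, their output laws satisfy $P(O)\le e^{b\eps}(P'(O)+b\delta)$. Clients who are not assigned a vector hold zero.

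First, $a_1/\eps$ is hard. Let $b=\lfloor1/\eps\rfloor\le\sqrt N$ clients all hold the first basis vector or all hold zero, with equal probabilities. Then $P(O)\le eP'(O)+1/2$, so every test between the two cases errs with probability at least $1/(4e)$. Thus, in each of the next two subsections, we may assume that the quantity under study exceeds a large constant times $a_1$.

\subsection{The term $Q_k$}
Let $c_1\le10^{-3}$ be a small constant. Consider the blocks $(u,2u]$, where $u$ is a power of two with $2/c_1\le u\le k/2$. For one such block, put
\[
v=u\wedge\ell,\qquad b=\lfloor c_1v/\eps\rfloor,\qquad g=\lfloor\sqrt{u/v}\rfloor .
\]
For large $N$ we have $c_1v\ge2$, so $gb\asymp\sqrt{uv}/\eps$. Draw $\mu$ uniformly from $[-1,1]^u$. Given $\mu$, draw $x_1,\dots,x_g\in\{\pm1\}^u$ with independent entries and mean $\mu$, and let $\bar x$ be their average. Give each $x_j/\sqrt u$, placed in this block, to $b$ clients. Different blocks use independent data and disjoint sets of clients. By \eqref{eq:k}, at most $4c_1\sqrt{k(k\wedge\ell)}/\eps\le N$ clients are needed.

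Fix a block and a private estimator $\hat\mu$ of $\bar x$. By clipping, we may assume $\hat\mu\in[-1,1]^u$. Let $Y_j=\langle\hat\mu,x_j-\mu\rangle$. Differentiating the likelihood gives
\[
\E\Big[\hat\mu_i\sum_j(x_{ji}-\mu_i)\,\Big|\,\mu\Big]=(1-\mu_i^2)\,\partial_{\mu_i}\E[\hat\mu_i\mid\mu].
\]
Integrating by parts in $\mu_i$, we obtain the fingerprinting inequality (cf.\ \cite{bsu})
\begin{equation}\label{eq:fp}
\sum_j\E Y_j=2\E\langle\mu,\hat\mu\rangle\ge\frac{2u}3-2\E\|\hat\mu-\bar x\|_1 .
\end{equation}
Now compare with the input in which the $b$ copies of $x_j$ are replaced by zero. Given $\mu$, the output on that input is independent of $x_j$. Hoeffding's inequality and group privacy give
\[
\Pp(Y_j>t)\le e^{c_1v}\big(e^{-t^2/(2u)}+b\delta\big).
\]
Since $Y_j\le2u$, it follows that $\E Y_j\le3\sqrt{c_1uv}+2ub\delta^{1-c_1}$. Hence, for large $N$,
\[
\sum_j\E Y_j\le u\big(3\sqrt{c_1}+2N\delta^{1-c_1}\big)\le u/3 .
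\]
By \eqref{eq:fp}, $\E\|\hat\mu-\bar x\|_1\ge u/6$, and so $\E\|\hat\mu-\bar x\|^2\ge u/36$.

Thus this block of $\Sigma$ has norm at most $gb$, and its mean squared estimation error is at least $(gb)^2/36$. The weights in the block lie between $a_{2u}$ and $a_u$. By monotonicity of the semi-axes,
\[
\sum_uu(u\wedge\ell)a_u^2\lesssim Q_k^2,\qquad\sum_uu(u\wedge\ell)a_{2u}^2\ge cQ_k^2-Ca_1^2 .
\]
Summing over the blocks shows that $Q_k/\eps$ is hard.

\subsection{The term $S_{k\wedge h}$}
Let $r=k\wedge\lfloor(\log N)/20\rfloor$. By monotonicity $S_r\asymp S_{k\wedge h}$, and we may assume $S_r\ge4000a_1$. Put $b=\lfloor1/\eps\rfloor$ and $n=\lfloor N/b\rfloor\ge\lfloor\eps N\rfloor$. Let $\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,v\mathbf I_r)$ vectors with $v=1/(200\log N)$, and let $\bar\xi$ be their average. For $\|\theta\|_a\le S_r$, set
\[
\zeta_j=\frac\theta{40n}+\xi_j-\bar\xi .
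\]
Project each $\zeta_j$ onto the unit ball and give it to $b$ clients. By \eqref{eq:k}, $\|\theta\|\le S_r/a_k\le\eps N+1$. By Gaussian concentration, the event $\mathcal B=\{\max_j\|\xi_j\|\le1/4\}$ has probability at least $1-1/N$. On $\mathcal B$ the projections do nothing, and $\Sigma=b\theta/40$.

Given a private estimator, let $P_\theta$ be the law of $40\hat\Sigma/b$ under this construction. Let $\|\theta'-\theta\|\le1$ and $\Delta=(\theta'-\theta)/40$. Before projecting, add $\Delta$ to $\zeta_{j_0}$ for a uniformly random index $j_0$. This changes at most $b$ clients. The new vectors are exactly those of the construction at $\theta'$, with $\xi_j$ replaced by $\xi_j'=\xi_j+\Delta\mathbf 1\{j=j_0\}$.

The likelihood ratio of $(\xi_j')$ against $(\xi_j)$ is an average of $n$ independent variables with mean $1$ and variance $e^{\|\Delta\|^2/v}-1\le N^{1/8}$. So their total variation distance is at most $\frac12\sqrt{N^{1/8}/n}\le N^{-3/16}$. Group privacy now gives
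\[
P_\theta(O)\le e\big(P_{\theta'}(O)+N^{-3/16}+b\delta\big)\le eP_{\theta'}(O)+N^{-1/6}.
\]
Since $3^r\le N^{0.06}$, Lemma~\ref{lem:shift} applies. Draw $\theta\sim\Pi$ and condition on $\mathcal B$. Then $\|\Sigma\|_a\le bS_r/40$ always, and $\|\hat\Sigma-\Sigma\|_a\ge cbS_r$ with probability at least $1/2$. Hence $S_{k\wedge h}/\eps$ is hard, and Theorem~\ref{thm:main} follows. \qed

\section{Proofs of Corollary~\ref{cor:ls} and Theorem~\ref{thm:agg}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Let $n=\eps N\ge h$. By \eqref{eq:spec}, replacing $d_\sigma$ by $m_0$ changes $\Gamma$ only by a constant factor. Since $\beta\ge L/R$, we have $La_k^2/R\le B_k\le La_k$. For $k<m_0$, this gives $B_{k+1}\asymp LR$. For $m_0\le k\le d$, summing \eqref{eq:spec} gives
\[
\frac{W_k}R\asymp
\begin{cases}
\sqrt{m_0\ell}, & \ell\le m_0,\\[2pt]
m_0\Big(1+\log_+\frac{k\wedge h}{m_0}+\sqrt{\log_+\frac{k\wedge\ell}{m_0}}\Big), & \ell>m_0 .
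\end{cases}
\]
This proves the formula for $\Psi$ when $\ell\le m_0$ or $n\le m_0$.

In the remaining case, the choice $k=d\wedge\lceil n\rceil$ gives $\Psi\lesssim LR\Gamma/n$. For the reverse inequality, consider any $k$. If $k<d$ and $k\le m_0(n/m_0)^{1/4}$, then $B_{k+1}\gtrsim LR\sqrt{m_0/n}\gtrsim LR\Gamma/n$. Otherwise $\log(k/m_0)\ge\frac14\log((d\wedge n)/m_0)$, and so $W_k\gtrsim R\Gamma$.

Finally, if $d_\sigma\gtrsim\log N$, then $a_i\asymp a_1$ for all $i\le d\wedge h$, and so $\omega\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
For the upper bound, truncate at $k$ and apply Lemma~\ref{lem:low} with $p=k$.

For the lower bound, choose $k$ as in Appendix~\ref{app:main}, with $S_k$ in place of $W_k$. Then $\Psi^{\rm avg}\le2\min\{LS_k/(\eps N),B_k\}$ and $S_k\le(\eps N+1)a_k$. In Lemma~\ref{lem:red}, the average loss depends only on $\Sigma$. So it suffices to show that $S_k/\eps$ is hard for estimators whose law depends only on $\Sigma$. As before, we may assume $S_k\ge4000a_1$.

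Let $b=\lfloor1/\eps\rfloor$. For $\|\theta\|_a\le S_k$, the vector $\Sigma=b\theta/4$ has norm at most $N/2\le N-b$. Let $P_\theta$ be the law of $4\hat\Sigma/b$ at this sum. Realize the sum by $N-b$ equal vectors and $b$ zeros. If $\|\theta'-\theta\|\le1$, replacing each zero by $(\theta'-\theta)/4$ gives the sum $b\theta'/4$. Hence $P_\theta\le eP_{\theta'}$, and Lemma~\ref{lem:shift} applies with $r=k$ and $\eta=0$.

For Laplacian smoothing, $S_k\asymp Rm_0\log(ek/m_0)$ when $k\ge m_0$. The choice of $k$ and the case distinction in the preceding proof then give the stated rate.
\end{proof}

\end{document}
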